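# The Cost of Exact Propagation in Conditional Gaussian Networks

Claude

*Autonomous unpublished manuscript*

Exact local computation with discrete and continuous variables uses a strong triangulation, whose tables can be exponentially larger than the network. We bound from below the cost of exact real computation, without any hypothesis from complexity theory. To a network and its observed continuous variables we attach a number $d$, the dimension of a log-linear model read off the graph. Suppose that the parameters avoid a null set, that the $n$ discrete variables are connected in a certain reduced graph, and that each may receive likelihood evidence. Consider any nonsingular system of smooth equations, in at most $a$ variables each, that gives one posterior probability exactly on a set of evidence of positive measure. It must have at least $d/\binom{4n+a}{a}$ equations. This covers programs with arbitrary special functions and fixed points of message passing, even when designed for one network. For a chain with $n$ binary regimes and freely switching parameters, $d=2^n-1$. Among programs that read the parameters and use arithmetic, square roots, exponentials, and logarithms, the least number of exponentials and logarithms is exactly $d$. We also show that, for almost all parameters, computing all posterior probabilities is polynomially equivalent to doing so in the hardest discrete network with corresponding tables, and we give an exponential bound for a chain with integer parameters. The results concern exact values and do not exclude fast approximation.

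KEY WORDS: Algebraic complexity; Causal network; CG distribution; Strong triangulation; Switching Kalman filter; Transcendence degree.

---

Lauritzen (1992) showed how to compute exact probabilities, means, and variances in conditional Gaussian (CG) networks by passing messages in a junction tree with a strong root. He also observed that the links needed to obtain such a root can destroy the savings of local computation. Later exact methods, such as those of Lauritzen and Jensen (2001), Cowell (2005), and Agrawal and Dellaert (2026), still have exponential cost in the worst case. Is this a defect of CG potentials, or does it belong to the problem? A richer family of potentials, new special functions, or repeated passes through the tree might conceivably give exact answers at the price of an ordinary triangulation.

The closest earlier result is that of Lerner and Parr (2001), who proved that even approximate inference is NP-hard in certain polytrees. Their result concerns specially chosen parameters, and its force depends on P ≠ NP. The necessity of small treewidth in discrete networks is likewise known only under hypotheses (Chandrasekaran, Srebro, and Harsha 2008; Kwisthout, Bodlaender, and van der Gaag 2010). Unconditional results are available for restricted methods, such as computation without subtraction (Jerrum and Snir 1982) and recursive filters of fixed dimension (Ferrante and Runggaldier 1990).

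The following fictitious example accompanies the discussion.

> A pollutant in a reservoir is measured, with error, on each of $n$ days. Each day is calm or stormy, independently of the others. The kind of day affects the inflow, the fraction carried over from the day before, and the size of the random fluctuation. A weather report supplies a likelihood for each day. We want the probability that a given day was stormy.

This network has an ordinary junction tree with at most three variables in each universe. A strong root requires a table with $2^n$ entries. We prove that, for almost all parameter values, every exact method built from smooth operations on two arguments needs at least a constant times $2^n/n^3$ operations.

The tools are classical. Counting Taylor coefficients to rule out superpositions of functions goes back to Hilbert (1902) and Ostrowski (1920). Lower bounds from the transcendence degree of coefficients are described by Bürgisser, Clausen, and Shokrollahi (1997, chap. 5). Two facts make these ideas effective here. On every graph, the tables obtained by integrating out the continuous variables have algebraically independent entries, although they may depend on very few parameters. And the ratios of cell probabilities can be recovered from derivatives of order only $4n$ of a single output.

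Sections 1 and 2 describe the networks and the number $d$. Section 3 specifies the methods of computation, and Section 4 establishes the two facts. The theorems are in Section 5, and their limits are discussed in Section 6.

## 1. NETWORKS AND EVIDENCE

The vertex set $V$ of a directed acyclic graph is divided into nonempty sets $\Delta$ and $\Gamma$ of discrete and continuous vertices. No continuous vertex has a discrete child. We put $n=|\Delta|$. A vertex $\delta\in\Delta$ has states $1,\ldots,n_\delta$, where $n_\delta\ge2$, and a positive table of conditional probabilities. A configuration $i$ of $\Delta$ is a *cell*. Its prior probability is $\pi(i)$, and its restriction to $A\subseteq\Delta$ is $i_A$.

Let $D(v)$ be the set of discrete parents of $v\in\Gamma$. Given its parents, $Y_v$ has distribution

$$\mathcal N\Big(\alpha_v(i_{D(v)})+\sum_w\beta_{vw}(i_{D(v)})Y_w,\ t_v(i_{D(v)})\Big),$$

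where $w$ runs through the continuous parents. In a *general* network all these parameters depend freely on $i_{D(v)}$. In a *homogeneous* network only the intercepts $\alpha_v$ do. Unless stated otherwise, our results apply to both families.

A fixed set of continuous vertices is observed, with values $e$. We collect $e$ and the free parameters in a vector $\theta$, which ranges over a connected open set $\Theta$. In addition, each discrete vertex receives likelihood evidence $u_\delta(1),\ldots,u_\delta(n_\delta)>0$. The vector $u$ has $m=\sum_\delta n_\delta$ coordinates.

Let $p(i)$ be the joint density of the cell $i$ and the observations $e$. Following Darwiche (2003), we form the *network polynomial*

$$Z(u)=\sum_i p(i)u^i,\qquad u^i=\prod_\delta u_\delta(i_\delta).$$

The posterior probability of $i$ is $p(i)u^i/Z(u)$. Given $i$ and $e$, the means and variances of the continuous variables are rational functions of $\theta$ and do not involve $u$.

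An *output* is the posterior probability of a state of a discrete variable, or the posterior mean or variance of a continuous variable. For fixed $\theta$, every output has the form

$$F(u)=N(u)/Z(u)^2,\tag{1}$$

with $N$ a homogeneous polynomial of degree $2n$. A posterior probability is never constant in $u$.

## 2. BLOCKS AND THE REDUCED GRAPH

### 2.1 Integrating Out the Continuous Variables

Remove the continuous vertices that are neither observed nor ancestors of an observed vertex. They integrate out of $p$. Next remove the arrows leaving observed vertices, treating each term $\beta_{vw}e_w$ as a known offset.

The connected components of the remaining graph on the continuous vertices are the *blocks*. From every unobserved vertex of a block, a directed path within the block leads to an observed vertex. The *boundary* of a block $C$ is $\partial C=\bigcup_{v\in C}D(v)$.

For $v\in C$, let $\ell_v$ be the vector of total effects of the noise at $v$ on the observed vertices of $C$. If $v$ is observed, this is a unit vector. Otherwise its entry at $o$ is the sum, over directed paths in $C$ from $v$ to $o$, of the products of regression coefficients. Suppressing the dependence on $i_{\partial C}$, the observations in $C$ have covariance matrix

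$$\Sigma=\sum_{v\in C}t_v\ell_v\ell_v'.\tag{2}$$

Their residual vector is $r-\sum_v\alpha_v\ell_v$, where $r$ does not involve the intercepts. Thus $p(i)$ is proportional to $\pi(i)$ times the product over blocks of $(\det\Sigma)^{-1/2}\exp Q_C$, where

$$Q_C=-\tfrac12\Big(r-\sum_v\alpha_v\ell_v\Big)'\Sigma^{-1}\Big(r-\sum_v\alpha_v\ell_v\Big).\tag{3}$$

For a general network, let $\mathcal A$ be the list of boundaries. To $A=\partial C$ we attach the exponent $Q_A=Q_C$ and the factor $c_A=(\det\Sigma)^{-1/2}$.

For a homogeneous network, only the intercepts in (3) vary with $i$. Put $H_{vw}=\ell_v'\Sigma^{-1}\ell_w$. Apart from a term independent of $i$, (3) is the sum of the terms

$$\alpha_v\,r'\Sigma^{-1}\ell_v-\tfrac12\alpha_v^2H_{vv}\quad\text{and}\quad-\alpha_v\alpha_wH_{vw}\tag{4}$$

over vertices $v$ and unordered pairs $v\ne w$ in $C$. We let $\mathcal A$ list the corresponding sets $D(v)$ and $D(v)\cup D(w)$, take (4) as their exponents, and put $c_A=1$. Repetitions in $\mathcal A$ are allowed.

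In both families we have

$$p(i)\propto\pi(i)\prod_{A\in\mathcal A}\tau_A(i_A),\qquad \tau_A(j)=c_A(j)\exp Q_A(j).\tag{5}$$

Each $Q_A(j)$ is a rational function of $\theta$ with rational coefficients. Each $c_A(j)$ is nonzero and algebraic over $\mathbb Q(\theta)$.

### 2.2 The Dimension of a Network

The *reduced graph* $\mathcal G^*$ has vertex set $\Delta$. Two vertices are linked if they belong to a common family $\{\delta\}\cup\mathrm{pa}(\delta)$ or to a common boundary. The latter is equivalent to belonging to a common member of $\mathcal A$.

Two vertices of a boundary are joined by a path through continuous vertices. By Proposition 1 of Lauritzen (1992), every strong triangulation therefore contains $\mathcal G^*$. When the observed vertices are exactly the continuous vertices without children, no other links in $\Delta$ are forced by the markings. Any triangulation of $\mathcal G^*$ then becomes a strong one on completing each set $C\cup\partial C$.

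*Definition 1.* The *dimension* $d$ of the network is the dimension of the space of functions $\sum_{A\in\mathcal A}f_A(i_A)$ modulo constants. Equivalently,

$$d=\sum_B\prod_{\delta\in B}(n_\delta-1),$$

where $B$ runs through the nonempty sets contained in some member of $\mathcal A$.

In a general network, $d+1$ is at least the number of configurations of any boundary. The reservoir has a single block whose boundary is $\Delta$, so $d=2^n-1$. Its homogeneous version has $d=n(n+1)/2$.

For the graph of Lauritzen's waste incinerator, with light penetrability and CO₂ concentration observed, one block has all three binary variables as its boundary. Hence $d=7$ in the general family.

## 3. SPECIFICATION OF THE METHODS

We want one definition to cover both finite calculations and conditions of local consistency. Smooth means infinitely differentiable on an open set.

*Definition 2.* A *scheme* of size $s\ge1$ and arity $a$ is a system of equations

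$$\phi_1=\cdots=\phi_s=0$$

in unknowns $z_1,\ldots,z_s$. Each $\phi_j$ is a smooth function of at most $a$ of the variables $u$ and $z$. The scheme *gives* a list of outputs at $u$ if it has a solution at which $J=\partial\phi/\partial z$ is nonsingular and designated unknowns equal those outputs.

The functions $\phi_j$ may depend on $\theta$ in any way. Thus unlimited work is allowed before $u$ arrives. A scheme may also have many solutions, of which only one need be correct.

A *program* is a scheme in which equation $j$ sets $z_j$ equal to a smooth function of at most $a-1$ inputs and earlier unknowns. Its Jacobian is triangular with unit diagonal. Operations on two arguments correspond to $a=3$. The fixed-point equations of iterated weak marginalization (Minka 2001; Heskes and Zoeter 2002) also form a scheme, as do their analogues for other smooth finite-dimensional families of potentials.

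*Lemma 1.* Suppose that a scheme gives certain outputs on a set of $u$ that is not null. Let $k\subset\mathbb R$ be a countable field. Then there are a point $u_0$ and a smooth nonsingular solution $z(u)$ near $u_0$ with these properties.

1. The coordinates of $u_0$ are algebraically independent over $k$.
2. The designated unknowns have the same Taylor series at $u_0$ as the outputs.
3. For each $q$, the Taylor coefficients of $z$ of orders $1,\ldots,q$ lie in the field generated by the partial derivatives of the $\phi_j$ of orders $1,\ldots,q$, evaluated at $(u_0,z(u_0))$.

*Proof.* By the implicit function theorem, countably many graphs of smooth functions $z(u)$ cover the nonsingular solutions. On one of them, all differences $g$ between a designated unknown and its output vanish on a common set $E$ of positive measure.

For any partial derivative of $g$, including $g$ itself, the set where it vanishes and its gradient does not is a smooth hypersurface. Remove these countably many null sets from $E$. Also remove the zero sets of all nonzero polynomials over $k$. Any remaining point satisfies the first statement, and it satisfies the second by induction on the order of the derivative.

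For the third, differentiate the equations repeatedly. A derivative of $z$ of order $q$ is $J^{-1}$ applied to a vector of integer polynomials. Their arguments are derivatives of $z$ of orders $1,\ldots,q-1$ and derivatives of the $\phi_j$ of orders $1,\ldots,q$. ∎

## 4. BASIC PROPERTIES OF THE TABLES

### 4.1 Independence of the Exponents

*Lemma 2.* In a block $C$, set all regression coefficients equal to 1, and regard the $t_v$ as indeterminates. Then $f=\det\Sigma$ involves every $t_v$ and is irreducible. None of the functions $H_{vw}$ vanishes identically.

*Proof.* If $C$ has no unobserved vertex, it is a single vertex and the claims are clear. Otherwise note that $f$ has degree at most one in each variable, by (2). In any factorization, each variable therefore occurs in at most one factor.

Let $v$ be unobserved and $o$ observed, with $\ell_v(o)\ne0$. Set the variances of the other observed vertices equal to 1 and those of the other unobserved vertices equal to 0. Then $f$ becomes

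$$t_o+\ell_v(o)^2t_v+c\,t_ot_v$$

for a constant $c$. This is not a polynomial in $t_o$ times a polynomial in $t_v$. Hence both variables occur in $f$, and in the same factor.

Such pairs $(v,o)$ connect the block. Indeed, the head of an arrow in $C$ is either observed, or has an observed descendant in $C$ that it shares with the tail. So one factor contains all variables, and $f$ is irreducible.

Writing $\partial_v=\partial/\partial t_v$, we have $\partial_vf=fH_{vv}\ne0$. For $v\ne w$,

$$f\,\partial_v\partial_wf=(\partial_vf)(\partial_wf)-f^2H_{vw}^2.$$

If $H_{vw}$ vanished, the irreducible $f$ would divide a product of two nonzero polynomials of smaller degree. This is impossible. ∎

*Lemma 3.* No nontrivial linear combination of the functions $Q_A(j)$ is constant on $\Theta$.

*Proof.* For a general network, restrict the parameters as follows. All regression coefficients are 1 and all observed values are 0. All intercepts are 0, except that one observed vertex $o$ in each block has intercept 1. Then

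$$Q_{\partial C}(j)=-\frac{\partial_of}{2f},$$

evaluated at the indeterminates $t_v(j_{D(v)})$, $v\in C$.

By Lemma 2, this fraction is in lowest terms, and its denominator is irreducible and involves all these indeterminates. Different pairs $(C,j)$ give different sets of indeterminates, because every vertex of $\partial C$ is a parent of a vertex of $C$. Each fraction thus has a pole that no other has. Its coefficient in a constant combination must be zero.

For a homogeneous network, view the exponents (4) as polynomials in the intercepts. Their quadratic parts are distinct monomials, with coefficients that are nonzero by Lemma 2. ∎

### 4.2 Independence of the Entries

*Definition 3.* Let $k\subset\mathbb R$ be a countable field. A point $\theta$ is *generic over $k$* if its coordinates and the numbers $\exp Q_A(j)$ are together algebraically independent over $k$. *Generic* alone means generic over $\mathbb Q$.

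The next lemma uses a standard property of exponentials, which is contained in the theorem of Ax (1971). We include the short argument.

*Lemma 4.* For each countable $k$, almost every $\theta$ is generic over $k$.

*Proof.* We first show that the functions $\exp Q_A(j)$ are algebraically independent over the rational functions of $\theta$. A polynomial relation would give an identity

$$\sum_{l=1}^Lb_l\exp R_l=0$$

with nonzero rational functions $b_l$. The $R_l$ are rational functions whose differences are nonconstant, by Lemma 3.

Choose such an identity with $L$ minimal. Then $L\ge2$, and we may divide through to get $b_1=1$ and $R_1=0$. Differentiating in any coordinate gives a shorter identity, all of whose coefficients must vanish. Hence $b_2\exp R_2$ is constant, and $\exp R_2$ is rational. But on a suitable complex line $R_2$ has a pole, possibly at infinity, where $\exp R_2$ has an essential singularity. This is a contradiction.

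Every nonzero polynomial over $k$ in $\theta$ and the exponentials is therefore a nonzero analytic function on $\Theta$. There are countably many of them, and each has a null zero set. ∎

Fix a reference cell $i_0$, and call the numbers $p(i)/p(i_0)$ the *cell ratios*.

*Lemma 5.* Let $\theta$ be generic over $k$. The cell ratios have transcendence degree $d$ over $k(\theta)$. If $\mathcal G^*$ is connected, then $Z$ is irreducible over $\mathbb C$.

*Proof.* The entries $\tau_A(j)$ are algebraically independent over $k(\theta)$, since the $c_A(j)$ are nonzero and algebraic over that field. By (5), each cell ratio is a nonzero element of $k(\theta)$ times a monomial in these entries, with exponents

$$1\{i_A=j\}-1\{(i_0)_A=j\}.$$

The transcendence degree is the rank of this array of exponents. As functions of $i$, the exponents span the functions in Definition 1 that vanish at $i_0$. So the rank is $d$.

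The polynomial $Z$ is homogeneous of degree one in each group of variables $u_\delta$. A nontrivial factorization would therefore split $\Delta$ into two parts that are independent under $p$. Take a link $\delta,\delta'$ of $\mathcal G^*$ between the parts. The cross-product ratio of $p$ for states 1 and 2 of these vertices, with all other vertices in state 1, would equal 1.

This ratio is a rational function of the free conditional probabilities and the entries $\tau_A(j)$. It is not identically 1: some table contains both vertices, and we can give it an interaction while making the other tables constant. Its arguments are algebraically independent at $\theta$, so it does not equal 1 there. ∎

### 4.3 Recovering the Ratios From One Output

We use rational reconstruction from a truncated power series, as in Kaltofen (1988).

*Lemma 6.* Suppose that $Z$ is irreducible over $\mathbb C$ and that the output $F$ is not constant. Let $K\subset\mathbb R$ be a field containing the coordinates of $u_0$ and the Taylor coefficients of $F$ at $u_0$ of orders $0,\ldots,4n$. Then all cell ratios are algebraic over $K$.

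*Proof.* Consider pairs of polynomials $(N_1,D_1)$ of degree at most $2n$ for which all Taylor coefficients of $N_1-FD_1$ at $u_0$ through order $4n$ vanish. This is a homogeneous linear system over $K$. By (1) it has the nonzero real solution $(N,Z^2)$, so it has a nonzero solution over $K$.

For that solution, $N_1Z^2-ND_1$ has degree at most $4n$ and vanishes through order $4n$. Hence it is zero. It follows that $D_1\ne0$ and $ND_1=N_1Z^2$.

Because $F$ is homogeneous of degree zero and not constant, $Z^2$ does not divide $N$. Irreducibility now shows that $Z$ divides $D_1$. Every irreducible complex factor of a polynomial over $K$ has, up to a scalar, coefficients algebraic over $K$. ∎

## 5. THE COST OF PROPAGATION

### 5.1 Arbitrary Smooth Schemes

We can now prove the main result.

*Theorem 1.* Let $\mathcal G^*$ be connected, let $\theta$ be generic, and let $F$ be an output that is not constant in $u$. If a scheme of size $s$ and arity $a$ gives $F$ on a set that is not null, then

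$$s\ \ge\ d\Big/\binom{4n+a}{a}.\tag{6}$$

*Proof.* Apply Lemma 1, with $k$ the field generated by $\theta$ and the entries $\tau_A(j)$. Let $K$ be generated by $u_0$, by $F(u_0)$, and by the partial derivatives of the $\phi_j$ of orders $1,\ldots,4n$ at the solution.

A function of $a$ variables has $\binom{4n+a}{a}-1$ such derivatives. The transcendence degree of $K$ over $\mathbb Q(u_0)$ is therefore at most $s\binom{4n+a}{a}$.

By Lemma 1, $K$ contains the Taylor coefficients of $F$ through order $4n$. By Lemmas 5 and 6, the cell ratios are algebraic over $K$. Some $d$ of them are algebraically independent over $\mathbb Q$, and they remain so over $\mathbb Q(u_0)$ by the choice of $u_0$. Comparing transcendence degrees gives (6). ∎

*Corollary 1.* Let $\mathcal G^*$ be connected. Consider an algorithm that reads $(\theta,u)$, uses smooth operations with at most $a-1$ arguments, and branches in any way among countably many execution paths. At almost every input where it returns a specified posterior probability exactly, it performs at least the number of operations in (6).

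*Proof.* Each path is a program. If it is shorter than (6) allows, then for almost every $\theta$ it is correct only on a null set of $u$. Apply Fubini's theorem and take the union over paths. ∎

For the general reservoir network, enumeration of the cells costs $2^n$ times a polynomial in $n$. Theorem 1 with $a=3$ shows that this is optimal up to a polynomial factor.

Large operations do not help either. If $1\le a\le n/10$, then

$$\binom{4n+a}{a}\le(41\mathrm e)^{n/10}<2^{.69n},$$

and so $s\ge2^{.3n}$. In particular, suppose that weak marginals are replaced by any smooth family of potentials with $o(n)$ parameters, on the ordinary junction tree of the reservoir. For large $n$ and generic $\theta$, nonsingular smooth consistency conditions between neighbors can then give the correct probability only for a null set of evidence.

### 5.2 Counting the Exponentials

For the usual operations the cost can be determined exactly. An *elementary program* reads $(\theta,u)$ and uses real constants, arithmetic, square roots, exponentials, and logarithms. The arguments of square roots and logarithms must be positive.

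*Theorem 2.* There is an elementary program that computes all outputs with $d$ exponentials and no logarithms. If $\mathcal G^*$ is connected, every elementary program that computes a specified posterior probability on a set of $(\theta,u)$ of positive measure uses at least $d$ exponentials and logarithms in total.

*Proof.* The functions

$$R(i)=\sum_A\{Q_A(i_A)-Q_A((i_0)_A)\}$$

generate a free abelian group. It has rank $d$, by Lemma 3 and the rank calculation in Lemma 5. Compute a basis of this group by arithmetic and exponentiate it. Each $\exp R(i)$ is a product of integer powers of the results. By (5), the cell ratios, and then all outputs, follow by arithmetic and square roots.

Conversely, suppose that a program uses $b$ exponentials and logarithms. Let $k$ be generated by its constants. By Lemma 4 and Fubini's theorem, there is a $\theta$ generic over $k$ for which the program is correct on a set of $u$ of positive measure. Choose $u_0$ by Lemma 1, algebraically independent over the field generated by $k$, $\theta$, and the tables.

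Let $K$ be generated over $k(\theta,u_0)$ by the values of all steps. Arithmetic and square roots do not raise the transcendence degree, so $K$ has transcendence degree at most $b$ over $k(\theta,u_0)$. All derivatives of the allowed operations are rational in their arguments and values. Hence $K$ contains the Taylor coefficients of the output. Lemmas 5 and 6 give $b\ge d$. ∎

For the graph of the waste incinerator, seven exponentials are thus necessary and sufficient.

### 5.3 Comparison With Discrete Networks

Strong triangulation has two costs. It completes the boundaries, and it then triangulates $\mathcal G^*$. We now show that the special form of the tables gives no more than a polynomial saving in the second step.

An *arithmetic circuit* uses additions, subtractions, and multiplications on two operands, with arbitrary real constants. Its size is the number of these operations. In what follows, $c$ denotes a constant depending only on $a$.

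*Lemma 7.* Fix any $\theta$. Suppose that a scheme of size $s$ and arity $a$ gives all posterior probabilities of single discrete variables on a set that is not null. Then $Z$ has a circuit of size at most $|V|^c(s+m)^2$. If the scheme is a program, size $|V|^c(s+m)$ suffices.

*Proof.* Take $u_0$ and $z(u)$ from Lemma 1, and put $x=u-u_0$. We compute with power series in $x$ truncated at degree $n$, storing their homogeneous components separately (Strassen 1973). A sum or product then costs $O(n^2)$ operations.

Let $\hat\phi$ consist of the Taylor polynomials of degree $n$ of the $\phi_j$ at $(u_0,z(u_0))$, and let $J$ be the Jacobian there. Starting from $z^{(0)}=z(u_0)$, iterate

$$z^{(l+1)}=z^{(l)}-J^{-1}\hat\phi(u,z^{(l)}).$$

Along the way the Jacobian differs from $J$ by $O(|x|)$. Induction therefore gives $z^{(l)}-z(u)=O(|x|^{l+1})$ for $l\le n$.

Evaluating $\hat\phi$ takes $O(sn^a)$ operations on series. Applying $J^{-1}$ takes $O(s^2)$, or $O(as)$ by forward substitution for a program. After $n$ iterations we have the posterior probabilities $P_{\delta j}(u)$ through degree $n$.

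Put $g(x)=\log\{Z(u_0+x)/Z(u_0)\}$. Then

$$x'\nabla g=\sum_{\delta,j}x_\delta(j)\,P_{\delta j}(u)/u_\delta(j).$$

The reciprocals are geometric series. The component of degree $l$ on the left is $l$ times that of $g$, so we obtain $g$ through degree $n$. Since $Z$ has degree $n$, it equals $Z(u_0)$ times the truncated series of $\exp g$. ∎

Let $\Lambda$ be the largest of the minimal circuit sizes of the polynomials

$$\sum_i\pi(i)\prod_{A\in\mathcal A}\tau_A(i_A)\,u^i,\tag{7}$$

as the conditional probability tables and the real tables $\tau_A$ vary *without restriction*. This is the cost of the hardest discrete network with these table positions.

*Theorem 3.* For every $\theta$, a program with $O(\Lambda+m)$ arithmetic operations gives all posterior probabilities of single discrete variables. Conversely, let $\theta$ be generic. If a scheme of size $s$ and arity $a$ gives these probabilities on a set that is not null, then

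$$\Lambda\le|V|^c(s+m)^2.$$

If the scheme is a program, then $\Lambda\le|V|^c(s+m)$.

*Proof.* A circuit of size $S$ yields one of size $O(S)$ for all first partial derivatives (Baur and Strassen 1983). The first statement follows from (5) and $P_{\delta j}=u_\delta(j)Z^{-1}\partial Z/\partial u_\delta(j)$.

For the converse, let $\eta$ collect the free conditional probabilities and the entries $\tau_A(j)$, and write $Z_\eta$ for (7). The given network corresponds to a point $\eta_0$ with algebraically independent coordinates. By Lemma 7, $Z_{\eta_0}$ has a circuit whose size $S$ satisfies the stated bound.

There are finitely many circuits of size at most $S$, apart from the values of their constants. By the Tarski–Seidenberg theorem, the set of real $\eta$ for which $Z_\eta$ has such a circuit is described by finitely many polynomial sign conditions with rational coefficients. No nonzero rational polynomial vanishes at $\eta_0$. The set therefore contains a neighborhood of $\eta_0$.

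Now take any $\eta_1$. We interpolate along a line, as in Lipton (1991). On the line through $\eta_0$ and $\eta_1$, the polynomial $Z_\eta$ has degree at most $q=n+|\mathcal A|$ in the parameter of the line. Hence $Z_{\eta_1}$ is a linear combination of $q+1$ polynomials $Z_\eta$ with $\eta$ in that neighborhood. This gives $\Lambda\le(q+1)(S+2)$, and $q\le|V|+|V|^2$. ∎

Theorem 3 also identifies what happens when only the intercepts switch, where $d$ can be small.

*Corollary 2.* For each $n$, choose generic parameters for the homogeneous reservoir network. Schemes of fixed arity and polynomial size give all its posterior probabilities on nonnull sets if and only if the permanent has real arithmetic circuits of polynomial size.

*Proof.* Let $n=q^2$, and identify the days with the squares of a $q\times q$ board. Every pair of days occurs in $\mathcal A$. For two squares in the same row or column, let their table be 0 when both are in state 2, and 1 otherwise. Let all other tables be constant.

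With $u_\delta(1)=1$, the component of degree $q$ of (7) is a nonzero multiple of the permanent of the array $u_\delta(2)$. Extracting it multiplies the circuit size by $O(q^2)$. Theorem 3 gives one implication.

For the other, (7) is a sum over $\{0,1\}^n$ of a formula of polynomial size. By the completeness theorem of Valiant (1979), every such sum has circuits of polynomial size if the permanent does. The first part of Theorem 3 then applies. ∎

### 5.4 A Network With Integer Parameters

Transcendental parameters are not needed for an exponential bound. Let $X_1,\ldots,X_n$ be independent and uniform on $\{1,2,3,4\}$. With $Y_0=0$, put

$$\mathcal L(Y_l\mid Y_{l-1},X_l)=\mathcal N(2Y_{l-1},X_l),\qquad l=1,\ldots,n,\tag{8}$$

and observe $Y_n=0$.

The argument adapts the method of conjugate coefficients of Heintz and Sieveking (1980) and von zur Gathen and Strassen (1980). We use the following theorem of Rónyai, Babai, and Ganapathy (2001). Over any field, $q$ polynomials of degree at most $D$ in $R$ variables have at most $\binom{qD+R}{R}$ patterns of vanishing and nonvanishing.

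*Theorem 4.* Fix $a$ and let $n$ be sufficiently large. Any scheme of arity $a$ that gives all posterior probabilities of the $X_l$ in (8) on a nonnull set has size at least $2^{n/2}/n^c$. Any such program has size at least $2^n/n^c$.

*Proof.* Given the cell $i$, the variance of $Y_n$ is $v(i)=\sum_l4^{n-l}i_l$. With $M=(4^n-1)/3$, this takes each of the values $M,\ldots,4M$ exactly once. Up to a scalar,

$$Z=\sum_i v(i)^{-1/2}u^i.$$

By Chebyshev's estimates, the number $q$ of primes between $M$ and $4M$ is at least a constant times $4^n/n$.

Suppose that a circuit of size $S$ computes this polynomial. Regard its constants, at most $2S$ in number, as indeterminates. For each of these primes $\rho$, the coefficient of the corresponding monomial $u^i$ is then an integer polynomial $g_\rho$ in the constants, of degree at most $2^S$.

The signs of the square roots of distinct primes can be changed independently by automorphisms of $\mathbb C$. Applying these automorphisms to the constants shows that the polynomials $g_\rho-\rho^{-1/2}$ have all $2^q$ patterns of vanishing. Consequently

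$$2^q\le\binom{q2^S+2S}{2S}\le(q2^S+1)^{2S}.$$

Thus $S$ is at least a constant times $\sqrt q$, and so at least a constant times $2^n/\sqrt n$. Lemma 7 completes the proof. ∎

## 6. FURTHER TOPICS

The likelihoods $u$ may come from ordinary measurements. Suppose that every discrete variable is binary and has an additional observed Gaussian child, with two different means and a common variance. The logarithm of the likelihood ratio is then an invertible affine function of the measurement. A scheme with these measurements as inputs becomes a scheme in $u$ on adding $n$ equations of arity three. Thus Theorem 1 applies to it with an additive loss of $n$, when $a\ge3$.

Some smoothness is essential. By the theorem of Kolmogorov (1957), every continuous function on a box in $\mathbb R^m$ can be computed with $O(m^2)$ additions and continuous functions of one variable. Approximating these functions by polynomials shows that smooth programs of that size can also approximate any output uniformly on the box. So no superpolynomial bound for uniform approximation is possible in the generality of Definition 2.

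There is nevertheless a positive lower limit on the error in the derivatives. In the setting of Theorem 1, take $s$ below the bound (6), and $u_0$ algebraically independent over the parameters and tables. The Taylor coefficients through order $4n$ attainable by schemes of that size lie in finitely many varieties over $\mathbb Q$ of dimension less than $d$. By Lemmas 5 and 6, the coefficients of $F$ lie outside these closed sets. We have no useful estimate of the distance.

Integration of a computed function is not among our operations. Replace the reservoir by a single unknown level, measured $n$ times by instruments that may each be faulty. In the general family the dimension is again $2^n-1$, although each posterior probability is a ratio of one-dimensional integrals. Theorem 1 says that this ratio has no short closed form. It does not say that it is hard to evaluate numerically, and in this respect it complements the result of Lerner and Parr (2001).

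Finally, we have not determined $\Lambda$ for every graph. Theorem 3 reduces that question to purely discrete networks, and Corollary 2 shows that it includes the open problem of the complexity of the permanent. The part of the cost that is special to mixed models, namely a full table on each boundary, is unavoidable up to a polynomial factor under the conditions of Theorem 1 for the general family.
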